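# The probabilistic minimum spanning tree versus Steiner re-optimization: with independent nodes the worst-case ratio lies between 2.34 and 2.62

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probabilistic minimum spanning tree (PMST) is chosen before one knows which nodes of a network are present. We ask how much longer it can be, in expectation, than a minimum Steiner tree computed afterwards, when nodes are present independently and edge costs are nonnegative. Known arguments place the worst-case ratio between 2 and 3, and the ratio is exactly 2 in the network design limit of the problem. We construct instances in which every a priori tree costs more than $2.34$ times re-optimization. Such instances exist even with unit costs and a common probability of presence $p$, for every sufficiently small $p$. We also prove that the ratio never exceeds $(3+\sqrt5)/2<2.62$. Its exact value is left open.

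**Key words:** Probabilistic minimum spanning tree, Steiner tree, re-optimization, adaptivity gap, maybecast.

## 1 Introduction

A spanning tree of a network contains a ready-made connection for every set of nodes, namely the subtree that the set spans. Bertsimas [2] introduced the probabilistic minimum spanning tree (PMST) problem, in which the set is random and the tree should minimize the expected length of this subtree. He proposed it as a substitute for re-optimization, that is, for finding a new minimum spanning tree or Steiner tree whenever the set changes. Steiner re-optimization is the ideal strategy, since no way of connecting the present nodes is cheaper. In this paper we study how close to this ideal an a priori tree can be guaranteed to come when the nodes are present independently.

The journal version of [2] and Bertsimas, Jaillet and Odoni [3] compare the strategies on random networks. For arbitrary networks, Karger and Minkoff [12] studied the rooted problem under the name *maybecast* and approximated the best a priori solution within a constant factor. Garg, Gupta, Leonardi and Sankowski [8] used sampling to obtain a constant factor against re-optimization, and Shmoys and Talwar [13] did so for tours. The worst-case ratio between the two strategies is now called the *adaptivity gap*; see Christalla, Puhlmann and Traub [6] for its status in the traveling salesman problem. For trees, the best bounds we know of are 2 from below and 3 from above.

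We improve both. Our main result is a family of instances with ratio greater than $2.34$. Hence the factor 2 that Wong [14] proved for the network design problem, which is the limit of the PMST problem as $p\to0$ on a fixed graph, does not extend to the PMST. We then show that no instance with independent nodes has ratio greater than $(3+\sqrt5)/2=2.618\ldots$

Section 2 defines the gap and explains the known bounds and the idea of the construction. Section 3 proves an inequality on a layered tree. In section 4 we derive the lower bound from it and transfer the bound to unit costs and small equal probabilities. Section 5 proves the upper bound, and section 6 contains some remarks.

## 2 Discussion of the Gap Between the Two Strategies

An *instance* consists of a connected undirected graph $G=(V,E)$, costs $c(e)\ge0$ and probabilities $p_v\in[0,1]$. The random set $S$ contains each node $v$ independently with probability $p_v$. For a spanning tree $T$, let $L_T(S)$ be the length of the smallest subtree of $T$ containing $S$. Let $L_{STEINER}(S)$ be the minimum length of a tree in $G$ containing $S$. Both are zero if $|S|\le1$. As in [2], their expectations are written $E[L_T]$ and $E[\Sigma_{STEINER}]$, and $T_p$ is a tree minimizing $E[L_T]$. The gap is

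$$\rho=\sup\frac{E[L_{T_p}]}{E[\Sigma_{STEINER}]},$$

where the supremum is over all instances with a positive denominator.

The two known bounds arise as follows.

1. Fix the graph and let a common probability $p$ tend to 0. Only sets of two nodes matter, so the ratio compares the sum of all distances in a tree with the same sum in $G$. For the complete graph on $n$ nodes with unit costs the limit is $2(1-1/n)$. Thus $\rho\ge2$. By [14], this limit is at most 2 for every graph.

2. Draw a sample distributed as $S$, build an optimal Steiner tree on it, and attach all other nodes by shortest paths. This is the method of [8, 9, 10, 13]. The attachments cost in expectation at most the expected sum of the nearest-neighbor distances within $S$, and that sum is at most $2L_{STEINER}(S)$. Thus $\rho\le3$.

In our instances there are many terminals, each rarely present, and every likely set of terminals has a cheap Steiner tree of its own. Lower bounds for universal set cover use a similar device [11]. An a priori tree cannot know which of these trees will be needed. It can, however, select a few terminals as hubs, send all other terminals to the hubs, and use the Steiner tree that belongs to the hubs. A trip to a hub goes up one branch and down another, which accounts for a factor 2.

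To get beyond 2 we group the terminals into nested clusters. Many hubs are then expensive to connect, while few hubs are expensive to reach. We choose the lengths so that these two costs balance at every level of the clustering.

## 3 An Inequality on a Layered Tree

Let $\psi(y)=1-e^{-y}$ for $y\ge0$, and $s(y)=\psi(y)/y$ for $y>0$. We will use the fact that a concave function $g$ on $[0,\infty)$ with $g(0)=0$ is subadditive: $g(\sum y_i)\le\sum g(y_i)$.

Fix an integer $\ell\ge1$ and a number $m_1>0$. Put $m_0=0$ and $m_j=2^{j-1}m_1$ for $1\le j\le\ell$. Define

$$\beta_0=0,\qquad \beta_j=\psi(m_j)^2\quad(1\le j<\ell),\qquad\beta_\ell=\psi(m_\ell),$$

$$R_0=1,\qquad R_j=R_{j-1}\,\frac{2m_j-\beta_{j-1}}{2m_j-\beta_j}\quad(1\le j\le\ell).\tag{1}$$

Since $\beta_{j-1}<\beta_j<m_j$, the $R_j$ increase. So $c_0=1$ and $c_j=R_j-R_{j-1}$ are positive, and their sum is $R=R_\ell$. Finally let

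$$\chi_j(y)=R_j(\psi(y)-\beta_j),\qquad a_j=\frac{\chi_j(m_{j+1})}{m_{j+1}}\quad(0\le j<\ell),\qquad a_\ell=0,$$

$$I=1+\sum_{j=1}^{\ell}c_j\,s(m_j).$$

**Proposition 1**

For $1\le j\le\ell$:

1. $\chi_j(y)=\chi_{j-1}(y)+c_j(\psi(y)-2m_j)$.
2. $\chi_j(m_j)=a_jm_j$.
3. $a_j=a_{j-1}+c_j(s(m_j)-2)$.

Moreover, $I=2R-1-s(m_1)$.

**Proof:**

Equation (1) says that $R_j\beta_j-R_{j-1}\beta_{j-1}=2m_jc_j$, which gives part 1.

For $j<\ell$, the identity $\psi(2m)=2\psi(m)-\psi(m)^2$ gives $\chi_j(2m_j)=2\chi_j(m_j)$. For $j=\ell$ we have $\chi_\ell(m_\ell)=0$. This proves part 2.

Part 3 is part 1 at $y=m_j$, divided by $m_j$. Summing part 3 over $j$, with $a_0=s(m_1)$ and $a_\ell=0$, gives $0=s(m_1)+(I-1)-2(R-1)$. •

For positive integers $b$ and $N$ we define a rooted tree $F$ whose edges are arranged in levels.

- There are $b$ edges of level $\ell$ directly beneath the root.
- For $j\ge2$, each edge of level $j$ has two edges of level $j-1$ directly beneath it.
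- Each edge of level 1 has $N$ edges of level 0 directly beneath it. Their lower ends are the *terminals*.

An edge of level $j$ has length $c_j$, so every terminal is at distance $R$ from the root. Let $F_j$ be the set of edges of level $j$.

**Proposition 2**

Assign nonnegative numbers to the terminals, and let $y_f$ be the sum of the numbers beneath the edge $f$. Then

$$\sum_{j=0}^{\ell}\sum_{f\in F_j}c_j\,[\psi(y_f)-2\min(y_f,m_j)]\ \ge\ 0.\tag{2}$$

**Proof:**

Put $g_\ell=0$, and for $0\le j<\ell$ define

$$g_j(y)=\begin{cases}a_jy,&0\le y\le m_{j+1},\\ \chi_j(y),&y\ge m_{j+1}.\end{cases}$$

We first show that each $g_j$ is subadditive and that

$$g_j(y)\le\chi_j(y)\qquad\text{for }y\ge m_j.\tag{3}$$

For $j=\ell$, inequality (3) holds because $\chi_\ell$ is increasing and vanishes at $m_\ell$. For $j<\ell$, the concave function $\chi_j(y)-a_jy$ vanishes at $m_j$ and at $m_{j+1}$. It is therefore nonnegative between these points and nonpositive after them. Hence $g_j(y)=\min(a_jy,\chi_j(y))$ on $[m_j,\infty)$, which gives (3). It also shows that $g_j$ is concave on $[m_j,\infty)$. Since $g_j$ is linear on the overlapping interval $[0,m_{j+1}]$, it is concave everywhere, and so it is subadditive.

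For $f\in F_j$, let $U(f)$ be the sum of the terms of (2) belonging to $f$ and to the edges beneath it. We prove by induction on $j$ that $U(f)\ge g_j(y_f)$.

For $j=0$ we have $U(f)=\chi_0(y_f)$, and (3) applies. For $j\ge1$, write $y=y_f$. The induction hypothesis and subadditivity give

$$U(f)\ge c_j[\psi(y)-2\min(y,m_j)]+g_{j-1}(y).$$

If $y\ge m_j$, the right side equals $\chi_j(y)$ by proposition 1, and (3) applies again. If $y\le m_j$, then $\psi(y)\ge s(m_j)y$ by concavity, so the right side is at least

$$[c_j(s(m_j)-2)+a_{j-1}]\,y=a_jy=g_j(y).$$

Thus $U(f)\ge0$ for every $f\in F_\ell$. Summing over these edges gives (2). •

## 4 A Lower Bound for the Gap

### 4.1 The Instances

Join a new node $z$, the *depot*, to the root of $F$ by an edge of length $R$, and call the resulting tree $F^+$. Give every terminal the *mass* $\varepsilon=m_1/N$. For $j\ge1$, the mass beneath an edge of level $j$ is then $m_j$. The total mass is $\Lambda=bm_\ell$. Let $K=\lceil\Lambda^2\rceil$. Neither $\Lambda$ nor $K$ depends on $N$.

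The graph $G_{b,N}$ contains, for every nonempty set $A$ of at most $K$ terminals, a *copy* of the subtree of $F^+$ spanned by $A\cup\{z\}$. The terminals and the depot are shared among the copies. Every other node, and every edge, belongs to exactly one copy. Each edge has the length of its original, so a path in $G_{b,N}$ projects to a walk of the same length in $F^+$.

The depot is present with probability 1, each terminal with probability $\psi(\varepsilon)$, and every other node with probability 0. A set of terminals of mass $y$ then contains a present terminal with probability $\psi(y)$.

**Proposition 3**

In $G_{b,N}$ we have $E[\Sigma_{STEINER}]\le\Lambda I+3R$.

**Proof:**

Let $A$ be the set of present terminals. The subtree of $F^+$ spanned by $A\cup\{z\}$ has expected length at most

$$R+\frac{\Lambda}{\varepsilon}\psi(\varepsilon)+\sum_{j=1}^{\ell}\frac{\Lambda}{m_j}c_j\psi(m_j)\le R+\Lambda I.$$

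If $1\le|A|\le K$, we use the copy of this subtree. If $|A|>K$, we use the copies that belong to single terminals, at total cost $2R|A|$. The second case contributes at most

$$2R\,\frac{E[|A|(|A|-1)]}{K}\le\frac{2R\Lambda^2}{K}\le2R.\ \bullet$$

### 4.2 The Expected Length of an A Priori Tree

Sending every terminal to the depot along a path of its own costs about $2R\Lambda$. We now show that, for large $N$, no tree does appreciably better.

**Proposition 4**

For fixed $b$, the optimal a priori trees of $G_{b,N}$ satisfy

$$\liminf_{N\to\infty}E[L_{T_p}]\ge2R\Lambda.$$

**Proof:**

Let $T$ be a spanning tree, and let $P_v$ be its path from the terminal $v$ to $z$. Let $x_e$ be the mass of the terminals whose paths use the edge $e$. Since the depot is always present,

$$E[L_T]=\sum_ec(e)\psi(x_e).\tag{4}$$

We may assume that this is at most $2R\Lambda$.

Fix $0<\eta<1$. Call a copy *heavy* if it contains an edge with $x_e\ge\eta$. By (4), the number of heavy copies is at most

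$$Q=\frac{2R\Lambda}{\psi(\eta)\min_jc_j},$$

which does not depend on $N$. The *hubs* are the depot and the terminals of the heavy copies. At most $QK$ terminals are hubs.

Let $h(v)$ be the first hub on $P_v$, possibly $v$ itself. It divides $P_v$ into a *head*, from $v$ to $h(v)$, and a *tail*, from $h(v)$ to $z$. No edge of a head lies in a heavy copy. Indeed, the last terminal that $P_v$ visits before traversing the edge belongs to the same copy as the edge, and this terminal is not a hub.

Write $x_e=x'_e+x''_e$, where $x'_e$ comes from heads and $x''_e$ from tails. If $x'_e>0$, then $x_e<\eta$, and so

$$\psi(x_e)\ge(1-\eta)x_e\ge(1-\eta)[x'_e+\psi(x''_e)].$$

The inequality between the outer terms also holds if $x'_e=0$. Therefore

$$\frac{E[L_T]}{1-\eta}\ge\sum_ec(e)x'_e+\sum_ec(e)\psi(x''_e).\tag{5}$$

For an edge $f$ of $F$, let $y_f$ be the mass of the terminals $v$ such that $h(v)$ is beneath $f$. Let $Y$ be the mass of the terminals with $h(v)\ne z$. Then $\sum_{f\in F_j}y_f=Y$ for every $j$.

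Consider first the tails. If $h(v)$ is beneath $f$, the tail of $v$ uses some copy of $f$. The numbers $x''_e$ over all copies $e$ of $f$ thus add up to at least $y_f$. Since $\psi$ is increasing and subadditive,

$$\sum_ec(e)\psi(x''_e)\ge\sum_{j=0}^{\ell}\sum_{f\in F_j}c_j\psi(y_f).\tag{6}$$

Consider next the heads. The head of $v$ is at least as long as the distance from $v$ to $h(v)$ in $F^+$. If $h(v)=z$, this distance is $2R$. Otherwise, because all terminals have the same depth, it is twice the total length of the edges $f$ that have $h(v)$ beneath them but not $v$.

For a given $f\in F_j$ with $j\ge1$, the terminals $v$ with this property have mass at least $y_f-\min(y_f,m_j)$. For $f\in F_0$ they have mass at least $y_f-\varepsilon$, and $y_f=0$ unless $f$ ends at a hub. Recalling that $m_0=0$ and $\sum_jc_j=R$, we obtain

$$\sum_ec(e)x'_e\ge2R(\Lambda-Y)+2RY-2\varepsilon QK-2\sum_{j=0}^{\ell}\sum_{f\in F_j}c_j\min(y_f,m_j).\tag{7}$$

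Substituting (6) and (7) in (5) and applying proposition 2, we find

$$E[L_T]\ge(1-\eta)(2R\Lambda-2\varepsilon QK).$$

Now let $N\to\infty$, so that $\varepsilon\to0$, and then let $\eta\to0$. •

**Theorem 5**

For every $\ell\ge1$ and $m_1>0$,

$$\rho\ge\frac{2R}{2R-1-s(m_1)}.\tag{8}$$

In particular, $\rho>2.34$.

**Proof:**

Propositions 3 and 4 give $\rho\ge2R\Lambda/(\Lambda I+3R)$ for every $b$. Letting $b\to\infty$ and using the formula for $I$ in proposition 1 gives (8).

Take $\ell=5$ and $m_1=1/4$. To five decimals, (1) gives the following values.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $m_j$ | 1/4 | 1/2 | 1 | 2 | 4 |
| $\beta_j$ | 0.04893 | 0.15482 | 0.39958 | 0.74765 | 0.98168 |
| $R_j$ | 1.10847 | 1.24735 | 1.43811 | 1.59202 | 1.64511 |

The right side of (8) decreases with $R$ and increases with $s(m_1)$. Since $R<1.6452$ and $s(1/4)>0.8847$, it exceeds $3.2904/1.4057>2.34$. •

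The choice $\ell=1$ already passes the factor 2, without numerical work. The right side of (8) is then $4/(2-s+s^2)$ with $s=s(m_1)$, and it equals $16/7$ when $s=1/2$.

**Remark:** The proof of proposition 4 uses only that each $P_v$ is a simple path to the depot. For any such paths, (4) is the expected length of the union of the paths of the present terminals. The lower bound therefore also holds for the maybecast problem of [12]. It holds as well for the complete graph of shortest-path distances of $G_{b,N}$, since a tree in that graph yields a system of paths of no greater cost.

### 4.3 Unit Costs and Equal Probabilities

The instances above use unequal costs and probabilities. Neither is essential: the bound persists in the restricted problem that was proved NP-complete in [2].

**Theorem 6**

There is a $p_0>0$ with the following property. For every $0<p<p_0$ there is a connected graph with unit costs in which, when every node is present independently with probability $p$,

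$$E[L_{T_p}]>2.34\,E[\Sigma_{STEINER}].$$

**Proof:**

By theorem 5, some instance satisfies this strict inequality. On a fixed graph both sides are continuous in the costs and the probabilities. We may therefore assume that all costs are positive rationals and that all $p_v<1$. Put $\mu_v=-\ln(1-p_v)$ and $\mu=\sum_v\mu_v$. Multiply the costs by a large integer, so that they become integers and

$$E[L_{T_p}]>2.34\,(E[\Sigma_{STEINER}]+\mu).\tag{9}$$

Subdivide every edge into unit edges, and give the new nodes probability 0. A minimal tree connecting original nodes uses each subdivided edge entirely or not at all. Hence neither expectation changes. Call the new graph $G'$.

Now attach $\lfloor\mu_v/p\rfloor$ pendant nodes to each original node $v$ by unit edges, and let every node be present with probability $p$. For a set $S$ of present nodes, let $\bar S$ consist of the nodes of $G'$ that are present or have a present pendant node attached. The nodes of $G'$ belong to $\bar S$ independently. As $p\to0$, their probabilities of doing so tend to their probabilities in $G'$.

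Every spanning tree $T$ of the enlarged graph consists of a spanning tree $T'$ of $G'$ and all the pendant edges, and $L_T(S)\ge L_{T'}(\bar S)$. On the other hand, $L_{STEINER}(S)$ is at most $L_{STEINER}(\bar S)$ plus the number of present pendant nodes. This number has expectation at most $\mu$. The theorem now follows from (9) and continuity on the fixed graph $G'$. •

## 5 An Upper Bound for the Gap

We use the sampling method of section 2, but keep each sampled node only with probability $t$. Tuning the sampling rate has been used by Eisenbrand, Grandoni, Rothvoß and Schäfer [7] for connected facility location, and by Blauth, Neuwohner, Puhlmann and Vygen [4] for a priori tours. The new ingredient is the following inequality. Its proof refines the familiar device of charging half of a nearest-neighbor distance to the optimal tree (see, e.g., Alon and Azar [1]).

### 5.1 Marking the Nodes of a Fixed Tree

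Let $\tau$ be a tree with nonnegative edge lengths, total length $c(\tau)$ and distance function $d$. Let $S$ be a set of at least two of its nodes that includes all its leaves. Mark each node of $S$ independently with probability $t$.

Let $W$ be the length of the subtree spanned by the marked nodes. For $v\in S$, put $M_v=\max_{u\in S}d(v,u)$. Let $D_v$ be the distance from $v$ to the nearest marked node of $S-\{v\}$, or $M_v$ if there is no such node.

**Proposition 7**

For $1/2\le t\le1$ and $\sigma\ge1$,

$$E\Big[\sigma W+\sum_{v\in S}D_v\Big]\le\max\Big(2+\sigma t,\ \sigma+\frac1t\Big)\,c(\tau).$$

**Proof:**

Put $q=1-t\le1/2$, with the convention $0^0=1$. We regard the edges as line segments. Edges of length zero are shrunk to points, so several nodes of $S$ may occupy the same point.

Let $n_v(r)$ be the number of nodes of $S$ within distance $2r$ of $v$, counting $v$. For $2r<M_v$ we have $Pr\{D_v>2r\}=q^{n_v(r)-1}$. Hence

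$$E[D_v]=\int_0^{M_v/2}2q^{n_v(r)-1}\,dr.\tag{10}$$

Let $X(v,r)$ be the set of points at distance $r$ from $v$ that lie on a path from $v$ to some $u\in S$ with $d(v,u)>2r$. This set is nonempty exactly when $r<M_v/2$. We divide the integrand of (10) equally among its points. That is, for a point $x$ of $\tau$ and $r=d(v,x)$, we define the charge

$$w_v(x)=\begin{cases}2q^{n_v(r)-1}/|X(v,r)|,&x\in X(v,r),\\0,&\text{otherwise.}\end{cases}$$

The distance from $v$ changes at unit rate along each edge, so $E[D_v]=\int_\tau w_v(x)\,dx$.

Fix a point $x$ in the interior of an edge. It splits $S$ into two nonempty sides $S_1$ and $S_2$. Let $r_k=\max_{u\in S_k}d(u,x)$, and name the sides so that $r_1\le r_2$. List the nodes of $S$ within distance $r_1$ of $x$ as $v_1,\ldots,v_m$, in nondecreasing order of distance from $x$, breaking ties so that $v_m\in S_1$. The list contains all of $S_1$.

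If $w_v(x)>0$, then the side opposite to $v$ contains a node that is farther from $x$ than $v$ is. In particular,

$$v\in S_2\ \text{ and }\ w_v(x)>0\quad\Longrightarrow\quad d(v,x)<r_1.\tag{11}$$

Thus only listed nodes charge $x$.

Suppose that $v=v_i$ charges $x$, and put $r=d(v,x)$. The nodes $v_1,\ldots,v_i$ are within $2r$ of $v$, so $n_v(r)\ge i$. For $i=m$ this gives $w_v(x)\le2q^{m-1}$. We claim that

$$w_{v_i}(x)\le q^{i-1}\qquad\text{for }i<m.\tag{12}$$

This is immediate if $|X(v,r)|\ge2$. Otherwise $X(v,r)=\{x\}$. Then every node on the same side as $v$ is within $2r$ of $v$, since the path to a more distant one would avoid $x$ and supply a second point of $X(v,r)$. Furthermore, this side contains a node other than $v_1,\ldots,v_i$:

- If $v\in S_1$, take $v_m$.
- If $v\in S_2$, take a node of $S_2$ at distance $r_2$ from $x$, noting that $r_2\ge r_1>r$ by (11).

Hence $n_v(r)\ge i+1$ and $w_v(x)\le2q^i\le q^{i-1}$. This proves (12).

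The point $x$ lies in the subtree spanned by the marked nodes only if $S_1$ contains a marked node. This has probability at most $1-q^m$. Writing $\theta=q^{m-1}$, we see that the contribution per unit length at $x$ to $E[\sigma W+\sum_vD_v]$ is at most

$$\sigma(1-q^m)+\sum_{i=1}^{m-1}q^{i-1}+2q^{m-1}=\sigma(1-q\theta)+\frac{1-\theta}{t}+2\theta.$$

This is an affine function of $\theta\in[0,1]$, with values $\sigma+1/t$ at $0$ and $2+\sigma t$ at $1$. Integrating over $\tau$ completes the proof. •

### 5.2 The A Priori Tree

Given an instance with $P=Pr\{S\ne\emptyset\}>0$, we construct a spanning tree as follows.

1. Draw a set $S'$ distributed as $S$, conditioned on being nonempty. Mark each of its nodes independently with probability $t$.
2. Let $H$ be the set of marked nodes. If there is none, let $H$ consist of any one node of $S'$.
3. Find a tree $C$ in $G$ that contains $H$ and has length at most $\sigma L_{STEINER}(H)$.
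4. Extend $C$ to a spanning tree $T$ by a forest of shortest paths to $C$.

**Theorem 8**

Suppose that the nodes are present independently and the costs are nonnegative. For $1/2\le t\le1$ and $\sigma\ge1$, the average of $E[L_T]$ over this construction is at most

$$\max\Big(2+\sigma t,\ \sigma+\frac1t\Big)\,E[\Sigma_{STEINER}].$$

In particular, $\rho\le(3+\sqrt5)/2$.

**Proof:**

Let $d_G$ denote distance in $G$. For every $S$ we have $L_T(S)\le c(C)+\sum_{v\in S}d_G(v,H)$, and $L_T(S)=0$ unless $|S|\ge2$. Also $Pr\{|S|\ge2\}\le P$ and, by independence, $Pr\{v\in S,\ |S|\ge2\}\le p_vP$. Therefore

$$E[L_T]\le P\Big(c(C)+\sum_{v\in V}p_v\,d_G(v,H)\Big).$$

When we average over the construction, the factor $P$ cancels the conditioning in step 1. From now on, then, let $S'$ be unconditioned, and read $c(C)$ and $d_G(v,H)$ as zero when $S'$ is empty. It remains to bound

$$E[c(C)]+\sum_{v\in V}p_v\,E[d_G(v,H)].\tag{13}$$

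For $v\in V$, let $\Delta_v$ be the distance in $G$ from $v$ to the nearest marked node of $S'-\{v\}$. If that set has no marked node, let $\Delta_v$ be the distance to its farthest node, or zero if the set is empty.

For nonempty $S'$, the set $H$ is a nonempty subset of $S'$ containing all marked nodes. Hence $d_G(v,H)\le\Delta_v$. Moreover, $\Delta_v$ is independent of the event $v\in S'$. So (13) is at most

$$E\Big[c(C)+\sum_{v\in S'}\Delta_v\Big].$$

The quantity in brackets vanishes if $|S'|\le1$. Condition on a set $S'$ with at least two nodes, and let $\tau$ be an optimal Steiner tree for $S'$ with all its leaves in $S'$. Then $c(C)\le\sigma W$. Also $\Delta_v\le D_v$, because distances in $G$ are at most distances in $\tau$. Applying proposition 7 and averaging over $S'$ proves the first assertion.

For the second, take $\sigma=1$ and $t=(\sqrt5-1)/2$. Then $2+t=1+1/t=(3+\sqrt5)/2$, and some outcome of the construction is no worse than the average. •

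Byrka, Grandoni, Rothvoß and Sanità [5] find in polynomial time a Steiner tree of length at most $1.39$ times the optimum. With $\sigma=1.39$ and $t=0.657$, theorem 8 therefore gives a randomized polynomial algorithm whose tree has expected length at most $2.92\,E[\Sigma_{STEINER}]$.

## 6 Some Concluding Remarks

For independent nodes and nonnegative costs we have proved that

$$2.34<\rho\le\frac{3+\sqrt5}{2}<2.62.$$

The lower bound does not depend on computing power. No method of choosing an a priori tree can guarantee a factor of 2, or even $7/3$, against Steiner re-optimization. The same barrier faces any analysis of a PMST or maybecast heuristic that bounds the optimum from below only by $E[\Sigma_{STEINER}]$.

Theorem 6 also qualifies the connection with network design found in [2]. If the graph is fixed and $p\to0$, the limiting ratio is at most 2. If the graph may grow as $p\to0$, the worst ratio stays above $2.34$.

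We have not determined $\rho$. The two proofs differ in how they treat hubs. The upper bound selects them independently and pays for the whole tree $C$, whereas the lower bound allows them to be placed deliberately and pays only for the edges in use. Bringing either saving into the analysis for general graphs is a natural way to try to narrow the remaining interval.
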